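\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\title{On the Counting Range of Fixed-Point RNNs\\ of Equal Width and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LSTM is known to count where the GRU and the tanh Elman-RNN cannot, but this comparison lets the cells of the LSTM grow without bound. We give every network $d$ dimensions, round each to a uniform $p$-bit grid after every step, and ask how far it can count up and down in real time. Weights are arbitrary, and arithmetic within a step is exact. For every fixed $p$, we show that the GRU and the ReLU-RNN reach the trivial limit $2^{dp}$ up to a constant factor. For $p=1$ the tanh Elman-RNN does too, although it has no bi-directional binary counter of three or more bits. For large $p$ it falls short: on the grid covering $[-1,1]$, its range is at most $2^{d(p-\delta)}$ for an absolute constant $\delta>0$. The GRU is then ahead by a factor exponential in $d$. We also show that, as $d$ grows, the loss is at most $O(\log p)$ bits per dimension.
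\end{abstract}

\section{Introduction}

Counting is a standard way of telling recurrent architectures apart. A well-known result of \citet{weiss} is that the LSTM and the ReLU-RNN (IRNN) can act as counter machines at finite precision, whereas the GRU and the tanh Elman-RNN (SRNN) cannot. However, the two sides of this comparison receive different amounts of memory: a cell that counts to $N$ holds $\log N$ bits, and a squashed dimension is allowed only a constant number \citep{merrill19,merrill20}. If all dimensions have a bounded number of bits, all four architectures are finite-state \citep[see][]{korsky}. Does any difference in counting ability survive when the memory is equal?

The answer depends on counters that are spread over many dimensions. Weiss et al.\ raise this possibility in their Appendix B and rule out one instance of it. No SRNN, however many helper dimensions it has, can hold a binary counter of three or more bits that goes up on one symbol and down on another. They leave other mechanisms, and the GRU, open.

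Known constructions use memory optimally up to a constant \emph{factor}. The threshold networks of \citet{hitron} and \citet{lynch} count upwards with three and two units per bit, respectively. \citet{hewitt} hold a stack of $m$ symbols of $k>1$ types in $6m\lceil\log k\rceil-2m$ Elman units, against a lower bound of $(m\log k)/p$ at $p$ bits per unit. For counters, a constant factor in memory is a power of the range, so bounds of this kind cannot order the architectures. An exact result is known for networks without input: $d$ threshold units can cycle through all $2^d$ states \citep{arimoto}. The obstruction found by Weiss et al.\ arises only when the input chooses the direction.

In this work we fix the width $d$ and a $p$-bit fixed-point format, and allow all weights and all counting mechanisms. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
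Architecture & Precision & Achievable & Upper bound\\
\hline
GRU, IRNN & any $p$ & $dp-O_p(1)$ & $dp$\\
SRNN & $p=1$ & $d-O(1)$ & $d$\\
SRNN & large $p$ & $d\,(p-O(\log p))-O_p(1)$ & $d\,(p-\delta)$\\
\hline
\end{tabular}
\caption{Base-2 logarithm of the up/down counting range with $d$ dimensions of $p$ bits each. The terms $O_p(1)$ depend only on $p$, and $\delta>0$ is an absolute constant.}
\label{tab}
\end{table}

We show that the obstruction to binary counting costs only an \emph{additive} constant. An SRNN with $k\log N+O(1)$ one-bit dimensions simulates any given $k$-counter machine in real time, as long as its counters stay in $[-N,N]$. The GRU and the IRNN meet the same bound on the number of bits at every fixed precision.

We then show that a difference does survive, and that it lies between the SRNN and the GRU. At high precision, every SRNN wastes a fixed fraction of a bit per dimension, whatever its weights and its classifier. This holds already for the language $a^nb^n$. To our knowledge, it is the first separation of these two architectures on a counting task at equal width and precision.\footnote{The results concern representation, and are asymptotic. The weights depend on $N$, a few dimensions use weights of $O(\log N)$ bits, and the additive constants are large. We do not compute $\delta$ or the precision at which the loss begins, and we make no claim about floating-point states.}

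\section{The RNN Models}

A network reads one one-hot vector $x_t$ per step and updates a state $h_t$ of $d$ dimensions. A classifier applied to the last state accepts or rejects the word. The weights are arbitrary reals. A step is computed exactly, after which a map $Q$ rounds each dimension to the nearest of $q=2^p$ allowed values, with a fixed rule for ties. The initial state is any vector of allowed values. We write $\log$ for $\log_2$.

\paragraph{SRNN} Cut $[-1,1]$ into $q$ equal intervals. The allowed values are the set $G$ of their midpoints, and
\[
h_t=Q\big(\tanh(Wx_t+Uh_{t-1}+b)\big).
\]

\paragraph{IRNN} The allowed values are $0,1,\dots,q-1$, so that overflow saturates, and
\[
h_t=Q\big(\max(0,Wx_t+Uh_{t-1}+b)\big).
\]

\paragraph{GRU} The allowed values are again $G$. The gates $z_t$ and $r_t$ are logistic functions of affine functions of $(x_t,h_{t-1})$, and
\[
\tilde h_t=\tanh\big(Wx_t+U(r_t\circ h_{t-1})+b\big),\qquad
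h_t=Q\big(z_t\circ h_{t-1}+(1-z_t)\circ\tilde h_t\big).
\]
Our constructions fix $r_t=1/2$, so that $\tilde h_t$ is the tanh of an arbitrary affine function.

\paragraph{Threshold units} A \emph{threshold unit} is a dimension that takes its largest value when a given affine function of $(x_t,h_{t-1})$ is positive, and its smallest value otherwise. All three models have threshold units at every precision. The function takes finitely many values, so it can be shifted to avoid $0$ and then scaled up. In the GRU we also bias $z_t$ close to $0$. We read the two values as $1$ and $0$, which is an affine change of variable.

\section{Range of Counting}

A real-time \emph{$k$-counter machine} \citep{fischer} has a finite control and $k$ integer counters, initially $0$. On each symbol it changes state and increments, decrements, resets or keeps each counter. These choices may depend on the symbol, the state, and which counters are zero. Acceptance depends on the final state and on which counters are zero. The simplified machines (SKCMs) of Weiss et al.\ are a special case.

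A network \emph{simulates the machine up to $N$} if the two agree on every word, of any length, along which all counters stay in $[-N,N]$. It \emph{counts to $N$} if it does so for the machine that tracks $\#_a-\#_b$ and accepts at zero.

\paragraph{The state bound} A network that counts to $N$ reaches distinct states on $a^0,\dots,a^N$, because it accepts $a^ib^i$ and rejects $a^jb^i$ for $j\ne i$. Hence $N<2^{dp}$. Likewise, consider $k$ such counters on disjoint pairs of letters, accepting when all are zero. The configurations in $\{0,\dots,N\}^k$ need distinct states, so $dp>k\log N$.

\paragraph{Fixed codes} One might try to avoid the impossibility of binary counting by changing the code, for instance to a Gray code. The argument of Weiss et al.\ extends to rule this out.

\begin{proposition}\label{prop}
Suppose that on all words along which $\#_a-\#_b$ stays in $\{0,\dots,N-1\}$, the signs of $n\ge1$ fixed dimensions of an SRNN are an injective function of the current count. Then $N\le 2n$, for any precision and any number of further dimensions. The value $2n$ is attained.
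\end{proposition}

The proof is in Appendix~\ref{app:codes}. An SRNN that keeps an exponential range in its signs must therefore represent the same count in different ways, depending on the history.

\section{RNNs as Bounded Counter Machines}\label{sec:build}

\begin{theorem}\label{thm:build}
For every $k$-counter machine and every $p\ge1$ there is a constant $C$ such that, for all $N\geq2$, the machine is simulated up to $N$ by
\begin{enumerate}
\item a $p$-bit GRU, and a $p$-bit IRNN, with at most $(k\log N)/p+C$ dimensions;
\item a $p$-bit SRNN with at most $k\log N+C$ dimensions.
\end{enumerate}
A linear classifier suffices.
\end{theorem}

The network has a \emph{controller}, whose size does not depend on $N$, and one \emph{register} per counter. The controller is a finite automaton in one-hot form, so it can add to every pre-activation a bias that is an arbitrary function of its state.

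A register holds digits $v_1,\dots,v_n\in\{0,\dots,R-1\}$, one per dimension. Taking entries outside $1,\dots,n$ to be $0$, define the linear forms
\[
L_i(v)=v_{i-1}+v_{i+1}-2R\,(v_{i+3}+v_{i+5}+\cdots),
\]
and let $K=2+2\max_{i,v}|L_i(v)|$. The form $L_i$ involves only positions whose parity differs from that of $i$. Besides holding its contents, the register must support two operations, in a time that depends only on $R$:
\begin{itemize}
\item \textsc{Write}$(j,m)$ sets $v_i=m$ for every $i\equiv j\pmod 4$ with $L_i(v)\ge1$.
\item \textsc{Clear} sets $v=(1,0,\dots,0)$.
\end{itemize}
Appendix~\ref{app:counter} shows that such a register, with $n=\lceil\log_RN\rceil+1$, yields a real-time counter of range $N$. It remains to implement the operations without any further dimension per digit.

\paragraph{GRU} Take $R=q$, and store the digits as the points of $G$ in increasing order. Give the gate $z$ of digit $i$ the pre-activation $\Lambda(\tfrac12-L_i(v)+\gamma_i)$, where the controller supplies $\gamma_i$. The controller also sets the proposal $\tilde h$ to the desired point of $G$. For large $\Lambda$, the choice $\gamma_i=K$ holds the digit, $\gamma_i=-K$ overwrites it, and $\gamma_i=0$ overwrites it exactly when $L_i(v)\ge1$. In each case the gate is within $1/(4q)$ of $0$ or $1$, so rounding removes the error. Both operations take one step.

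\paragraph{IRNN} Take $R=q$. Without gates there is a difficulty. If digit $i$ receives $L_i$ with a positive weight, then a large $L_i$ can raise the digit but cannot lower it, and we need both. The remedy is to \emph{complement all digits in odd positions at every step}. That is, at time $t$ we store
\[
h_t[i]=\tfrac{R-1}2+y_i,\qquad y_i=(-1)^{it}\big(v_i-\tfrac{R-1}2\big).
\]
For the next step, dimension $i$ has the pre-activation
\[
\tfrac{R-1}2+(-1)^iy_i+L_i(y)/K+\beta_i ,
\]
where the controller supplies $\beta_i$. The recurrent weights here do not depend on $t$. We have $L_i(y)=(-1)^{(i+1)t}(L_i(v)-\lambda_i)$ for a constant $\lambda_i$. Away from ties, rounding commutes with reflection about $(R-1)/2$. Multiplying the centered update by $(-1)^{i(t+1)}$ therefore gives
\begin{equation}\label{eq:digit}
v_i\leftarrow Q\big(v_i+\omega L_i(v)/K+\gamma_i\big),\qquad \omega=(-1)^{i+t}.
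\end{equation}
The controller knows $t \bmod 2$, so it can obtain any desired $\gamma_i$ by its choice of $\beta_i$. The coupling $\omega$ now takes both signs in turn.

With $\gamma_i=0$ the digit holds, since $|L_i(v)/K|<\tfrac12$. With $\gamma_i=\omega(\tfrac12-\tfrac1{2K})$, the offset in \eqref{eq:digit} is
\[
\omega\Big(\tfrac12+\big(L_i(v)-\tfrac12\big)/K\Big).
\]
Its magnitude lies in $(\tfrac12,1)$ if $L_i(v)\ge1$, and in $(0,\tfrac12)$ otherwise. This \emph{conditional step} thus adds $\omega$ to the digit exactly when $L_i(v)\geq1$, saturating at $0$ and $R-1$.

\textsc{Write}$(j,m)$ takes $4R$ steps. On the positions $i\equiv j \pmod 4$, apply the conditional step at $R$ times with $\omega=-1$, and then at $m$ times with $\omega=+1$. Hold at all other times and positions. The relevant forms $L_i$ do not change meanwhile, as they involve only the other parity. For \textsc{Clear}, use $\gamma_i=-R$ everywhere, and then $\gamma_1=1$ while holding the rest. No ties occur in any of these steps.

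\paragraph{SRNN} For $R=2$, every dimension of the IRNN above is a threshold unit. The same network is therefore an SRNN, at any precision.

\paragraph{Summary} By the state bound, Theorem~\ref{thm:build} is optimal up to the constant $C$ for the GRU and the IRNN, and for the one-bit SRNN. The state bound applies to every architecture. In particular, for fixed $p$, no LSTM counts more than a constant factor further than the best $p$-bit GRU with as many bits of state, where the state of the LSTM comprises both of its vectors.

\section{Cost of Squashing}

The SRNN of Theorem~\ref{thm:build} uses one bit of each dimension. Can a different SRNN use all $p$? For large $p$, it cannot.

\begin{theorem}\label{thm:lower}
There are absolute constants $\delta>0$ and $p_0$ such that the following holds for all $p\ge p_0$ and $d\ge1$. If a $p$-bit SRNN with $d$ dimensions, arbitrary weights and an arbitrary classifier decides whether $i=j$ on all words $a^ib^j$ with $1\le i,j\le N$, then
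\[
N\le 2^{d(p-\delta)}.
\]
In particular, this holds if the SRNN counts to $N$.
\end{theorem}

In one dimension the reason is easy to see. A small weight misses the grid points near $\pm1$, and a large weight merges many states there. With many dimensions, the matrix $U$ might compensate by mixing them. The proof, in Appendix~\ref{app:lower}, shows that no matrix does. A network that used nearly all its states would have a nearly uniform state, and hence pre-activations resembling independent logistic variables. We estimate the determinant of a linear map between these two distributions in two ways, and the estimates disagree. This is in the spirit of the Darmois--Skitovich theorem on linear images of independent variables, but the argument has to tolerate sets of exponentially small density, rounding, and arbitrarily ill-conditioned weights.

The constant $\delta$ cannot be replaced by anything that grows faster than $\log p$.

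\begin{theorem}\label{thm:delay}
There is an absolute constant $c$ such that, for all sufficiently large $p$, every $k$-counter machine is simulated up to $N\ge2$ by a $p$-bit SRNN with at most
\[
\frac{k\log N}{p-c\log p}+C
\]
dimensions, where $C$ depends only on the machine and on $p$.
\end{theorem}

Here the data circulates at small amplitude through long chains of tanh units, as in a delay-line memory. A comparatively small circuit removes the distortion once per lap. The proof is in Appendix~\ref{app:delay}.

\paragraph{Summary} For each $p\ge p_0$, the best GRU with $d$ dimensions counts at least $2^{\delta d-O_p(1)}$ times as far as every SRNN with $d$ dimensions on the same grid. The ratio is at most $2^{O(d\log p)+O_p(1)}$.

\section{Conclusions}

With fixed-point states of a given precision, the GRU and the IRNN count as far as their memory permits, up to a constant factor. The SRNN does so at one bit, and falls exponentially short at high precision. Since the IRNN has no gates, the loss is attributable to the shape of tanh.

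We leave open where the loss per dimension lies between $\delta$ and $O(\log p)$, and the smallest precision at which it is positive. We also do not know whether the additive constant of Theorem~\ref{thm:build} can be achieved with weights of $O(\log\log N)$ bits.

\appendix
\section*{Appendix}

\section{From Registers to Counter Machines}\label{app:counter}

We complete the proof of Theorem~\ref{thm:build}. In this appendix, ``bounded'' means bounded in terms of $R$ and the simulated machine, independently of $N$.

\subsection{The Controller}

The controller is a finite automaton that reads the input symbol and a bounded number of \emph{sensors}, which are threshold units applied to the registers. We use the classical encoding of \citet{minsky}. There is one threshold unit for each triple (state, sensor values, symbol), and one that is on only at time $0$. The unit of a triple is on at time $t$ if its state and sensor values were those at time $t-1$ and its symbol is the one just read.

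Exactly one unit is on at any time, and it determines the current state. Every function of the state is thus a linear function of these units. In particular, the condition for a triple is a conjunction of affine $0/1$ quantities, and so it is a threshold function. The biases of Section~\ref{sec:build} and the classifier are linear for the same reason. A change in a register reaches the controller after two steps, and the controller holds the register while it waits for a reading.

\subsection{A Stack}

We store a word $w$ of length $j-1\le n-1$ over $\{0,\dots,R-1\}$ as $v=(w,1,0,\dots,0)$. The $1$ in position $j$ is the \emph{marker}. The controller remembers $j\bmod4$. \textsc{Clear} produces the empty word.

\begin{lemma}\label{lem:address}
Suppose that $v_j\ne0$ and $v_{j+2}=v_{j+4}=\dots=0$, and let $i_0\in\{j-1,j+1\}$. For $i\equiv i_0\pmod4$, we have $L_i(v)\ge1$ if and only if $i=i_0$.
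\end{lemma}

\begin{proof}
If $i=i_0$, then $v_j$ is one of the two positive terms of $L_i$, and all negative terms vanish. If $i\ge i_0+4$, all terms vanish. If $i\le i_0-4$, then $v_j$ is among the negative terms, so $L_i(v)\le2(R-1)-2R<0$.
\end{proof}

\paragraph{Push and pop} To push $m$, perform \textsc{Write}$(j+1,1)$ and then \textsc{Write}$(j,m)$. To pop, perform \textsc{Write}$(j-1,1)$ and then \textsc{Write}$(j,0)$. Each of these writes affects only the named position. This follows from Lemma~\ref{lem:address}, applied to the old marker for the first write and to the new marker for the second.

\paragraph{Reading} The stack is full if and only if $v_n>0$, and nonempty if and only if $v_2+\dots+v_n>0$. To read the top digit $v_{j-1}$, consider for $m=1,\dots,R-1$ the sum
\[
\sum_{1\le i\le n,\ i\equiv j\ (\mathrm{mod}\ 2)}(2R)^i\big(v_{i-1}-(m-\tfrac12)v_i\big).
\]
The terms with $i>j$ vanish. The term $i=j$ equals $(2R)^j(v_{j-1}-m+\tfrac12)$. The remaining terms total at most $(2R)^jR^2/(4R^2-1)<(2R)^j/2$ in magnitude. So the sum is positive exactly when $v_{j-1}\ge m$. Its coefficients depend only on $m$ and $j \bmod 2$, and so a bounded number of sensors suffices. For registers with complemented digits, we include one copy of each sensor for each parity of $t$.

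The rest of this appendix uses only that the stack supports push, pop, clear, reading the top, and testing for empty and full, all in bounded time.

\subsection{A Slow Counter}

The stack contents are the nodes of the complete $R$-ary tree of depth $n-1=\lceil\log_RN\rceil$. We represent a number $s$ by the position reached after $s$ steps of the depth-first walk around this tree. The walk has at least $R^{n-1}\ge N$ steps. A position is a pair $(w,\eta)$, where $w$ is a node and $\eta\in\{0,\dots,R\}$ is the number of its children already visited. The controller holds $\eta$.

\begin{itemize}
\item To increment: if the stack is not full and $\eta<R$, push $\eta$ and set $\eta=0$. Otherwise pop the top digit $m$ and set $\eta=m+1$.
\item To decrement: if $\eta>0$, push $\eta-1$, and then set $\eta=0$ if the stack is full and $\eta=R$ if it is not. Otherwise pop the top digit $m$ and set $\eta=m$.
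\end{itemize}

These are the forward and backward steps of the walk. We have $s=0$ exactly when the stack is empty and $\eta=0$, and clearing restores this position. Fix a bounded $B$ such that each of the three operations, followed by a test for zero, finishes within $B$ steps.

\subsection{Real Time}

We hide the delay by keeping a small part of the count in the finite control, a standard device for counters \citep{fischer,seiferas}. The controller stores the sign of the simulated counter, and represents its absolute value as $Bs+u$. It holds $u$ itself and applies the machine's increments and decrements to $u$ at once. The number $s$ is the value that the slow counter will have once pending work is done. We maintain
\begin{equation}\label{eq:inv}
0\le u\le3B,\qquad s>0\ \Longrightarrow\ u>0 .
\end{equation}
The simulated counter is then zero exactly when $u=0$. A reset sets $u=s=0$ and raises a flag.

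Time is divided into rounds of $B$ steps. At the start of a round, the controller takes the first applicable action, if any:
\begin{enumerate}
\item If the flag is raised, lower it and start clearing the slow counter.
\item If $u>2B$, replace $(s,u)$ by $(s+1,u-B)$ and start an increment.
\item If $u\le B$ and $s>0$, replace $(s,u)$ by $(s-1,u+B)$ and start a decrement.
\end{enumerate}
Each slow operation ends within its round. So whenever the flag is down at the start of a round, the slow counter holds $s$, and the controller knows whether $s>0$.

In the first case $s=0$ and $u<B$. In every case, \eqref{eq:inv} implies that after the action $u\le2B$, and that $u>B$ if $s>0$. The next $B$ symbols therefore preserve \eqref{eq:inv}. Finally, $s\le N$ as long as the simulated counter stays in $[-N,N]$, so the slow counter does not overflow.

The controller does this for all $k$ counters and runs the machine's finite control, answering zero tests from the values $u$. It has a bounded number of states. The network thus has $kn$ register dimensions and a bounded number of others, which proves Theorem~\ref{thm:build}. \qed

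\section{Impossibility Results for the SRNN}

\subsection{Counting in a Fixed Code}\label{app:codes}

We prove Proposition~\ref{prop}. Let $\kappa(c)\in\{0,1\}^n$ be the sign pattern for count $c$. From any state, the pre-activations on $a$ and on $b$ differ by the same vector $W(x_a-x_b)$; this is the observation used by Weiss et al. Complement the bits of $\kappa$ in the coordinates where this vector is negative. Each sign is a nondecreasing function of its pre-activation. Starting from a state with count $c$, we get $\kappa(c+1)\ge\kappa(c-1)$ in every coordinate, for $1\le c\le N-2$.

The codewords of the even counts and those of the odd counts are therefore two disjoint chains in $\{0,1\}^n$. A chain contains at most one word of each Hamming weight, and there is only one word of weight $0$ and one of weight $n$. Hence $N\le2(n-1)+2=2n$.

For equality, let $\kappa(2i)=1^i0^{n-1-i}0$ and $\kappa(2i+1)=1^i0^{n-1-i}1$ for $0\le i<n$, and track the count with a one-hot automaton. Given the old count, each new bit is either constant or the indicator of the symbol $a$. A threshold unit with a count-dependent bias computes it. \qed

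\subsection{Using All the States}\label{app:lower}

Under the hypothesis of Theorem~\ref{thm:lower}, the states after $a^1,\dots,a^N$ are distinct, and all lie in the image of the transition on $a$. Absorbing $Wx_a$ into the bias, it suffices to prove the following.

\begin{lemma}
There are $\delta>0$ and $p_0$ such that for all $p\ge p_0$, $d\ge1$, $U\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, the map $F(h)=Q(\tanh(Uh+b))$ satisfies $|F(G^d)|\le2^{d(p-\delta)}$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of examples with $q\to\infty$ and $|F(G^d)|^{1/d}/q\to1$. Replacing an example by many independent copies of itself does not change this ratio, so we may also assume $d\to\infty$. All asymptotic notation refers to this sequence, and norms are Euclidean. The \emph{box} of a grid point is the open cube of side $2/q$ centered at it.

\medskip\noindent\emph{Step 1: typical outputs.}
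Let $Z$ be the union of the boxes of the points of $F(G^d)$. A uniform point $z\in(-1,1)^d$ lies in $Z$ with probability $e^{-o(d)}$. Put $u_i=\artanh z_i$. These variables are independent with density $\frac12\cosh^{-2}u$, and
\[
\E\,u_i^2=\frac{\pi^2}{12},\qquad \E\ln\frac1{1-z_i^2}=2-2\ln2 .
\]
For $T>0$ let $I(z)=\{i:|u_i|\le T\}$, and consider
\begin{equation}\label{eq:sums}
|I(z)|,\qquad\sum_{i\in I(z)}u_i^2,\qquad\sum_{i\in I(z)}\ln\frac1{1-z_i^2}.
\end{equation}
Each is a sum of $d$ independent variables bounded in terms of $T$. By Hoeffding's inequality, all three are within $d/T$ of their means, except with probability at most $6e^{-c_Td}$, where $c_T>0$ depends only on $T$. For fixed $T$, this is eventually less than half the probability of $Z$. Let $T\to\infty$ so slowly that this remains true and that $e^{2T}/q\to0$.

On at least half of $Z$, the three quantities in \eqref{eq:sums} are then, uniformly,
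\[
(1-o(1))\,d,\qquad(\pi^2/12+o(1))\,d,\qquad(2-2\ln2+o(1))\,d .
\]
There are only $e^{o(d)}$ index sets of size $(1-o(1))d$. So this part of $Z$ has a subset $Z'$, of volume $2^de^{-o(d)}$, on which $I(z)$ is one fixed set $I$.

For each box meeting $Z'$, choose one $h\in G^d$ that $F$ maps to its center, and let $A$ be the set of chosen points. Then
\begin{equation}\label{eq:dense}
|A|\ge q^de^{-o(d)} .
\end{equation}
Let $z\in Z'$, let $h$ be the point chosen for its box, and let $i\in I$. We have $|\tanh((Uh+b)_i)-z_i|\le2/q$ and $1-|z_i|\ge e^{-2T}$. The mean value theorem eventually gives
\begin{equation}\label{eq:close}
|(Uh+b)_i-u_i|\le4e^{2T}/q=o(1).
\end{equation}
Let $V$ and $b'$ be $U$ and $b$ with the rows outside $I$ replaced by zero. By \eqref{eq:close},
\begin{equation}\label{eq:norm}
\|Vh+b'\|^2\le(\pi^2/12+o(1))\,d\qquad\text{for all }h\in A .
\end{equation}
Let $\Omega$ be the image of $Z'$ under the map that applies $\artanh$ to the coordinates in $I$ and fixes the others. The logarithm of its Jacobian is the third quantity in \eqref{eq:sums}, so
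\begin{equation}\label{eq:volume}
\vol\Omega\ge(e^2/2)^d\,e^{-o(d)} .
\end{equation}
By \eqref{eq:close} and $d-|I|=o(d)$, every point of $\Omega$ is within $o(\sqrt d)$ of $Vh+b'$ for some $h\in A$.

\medskip\noindent\emph{Step 2: a regularized determinant.}
Write $V=OP$, with $O$ orthogonal and $P$ positive semidefinite. Fix $\varepsilon\in(0,1)$. Let $P_\varepsilon$ have the eigenvectors of $P$, with each eigenvalue $\sigma$ moved to the nearest point of $[\varepsilon,1/\varepsilon]$. We bound $D=(\det P_\varepsilon)^{1/d}$ from both sides.

\medskip\noindent\emph{Step 3: $D$ is small.}
Let $X$ and $X'$ be independent and uniform on the union of the boxes of the points of $A$. By \eqref{eq:dense}, their density is at most $e^{o(d)}$ times the uniform density on $[-1,1]^d$. The density $\varphi$ of $X-X'$ therefore satisfies
\[
\varphi(y)\le e^{o(d)}\prod_i\psi(y_i),\qquad\psi(s)=\tfrac14\max(0,2-|s|).
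\]
Since $\int\psi^2=1/3$, Jensen's inequality bounds the differential entropy:
\[
H(X-X')\ge-\ln\int\varphi^2\ge d\ln3-o(d).
\]
Consequently $H(P_\varepsilon(X-X'))\ge d\ln(3D)-o(d)$.

Let $h$ and $h'$ be the centers of the boxes containing $X$ and $X'$. They are independent and identically distributed on $A$, so \eqref{eq:norm} gives
\[
\E\|V(h-h')\|^2\le2\,\E\|Vh+b'\|^2\le(\pi^2/6+o(1))\,d .
\]
For every $y$ we have $\|P_\varepsilon y\|^2\le\|Vy\|^2+\varepsilon^2\|y\|^2$. Moreover $\|h-h'\|^2\le4d$, and $P_\varepsilon(X-X')$ is within $2\sqrt d/(\varepsilon q)=o(\sqrt d)$ of $P_\varepsilon(h-h')$. Thus
\[
\E\|P_\varepsilon(X-X')\|^2\le(\pi^2/6+4\varepsilon^2+o(1))\,d .
\]
Every random vector $Y\in\mathbb R^d$ with a density satisfies $H(Y)\le\frac d2\ln(2\pi e\,\E\|Y\|^2/d)$ \citep{cover}. It follows that
\begin{equation}\label{eq:small}
D\le\tfrac13\sqrt{2\pi e\,(\pi^2/6+4\varepsilon^2)}+o(1).
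\end{equation}

\medskip\noindent\emph{Step 4: $D$ is large.}
Fix $h_*\in A$, and let $\Phi(y)=P_\varepsilon^{-1}O^{\top}(y-Vh_*-b')$. This map is $(1/\varepsilon)$-Lipschitz, divides volumes by $D^d$, and satisfies
\[
\Phi(Vh+b')=P_\varepsilon^{-1}P(h-h_*).
\]
Let $J$ have the eigenvectors of $P$ and the eigenvalues $\min(1,\sigma/\varepsilon)$. The matrix $P_\varepsilon^{-1}P-J$ has eigenvalues $\max(0,\varepsilon\sigma-1)\le\varepsilon\sigma$. For $h\in A$, \eqref{eq:norm} therefore gives
\[
\|\Phi(Vh+b')-J(h-h_*)\|\le\varepsilon\|V(h-h_*)\|\le\varepsilon\,(\pi/\sqrt3+o(1))\sqrt d .
\]
As $\pi/\sqrt3<2$, the set $\Phi(\Omega)$ eventually lies within distance $2\varepsilon\sqrt d$ of the parallelepiped $\Pi=J([-1,1]^d-h_*)$. The edges of $\Pi$ have length at most $2$, because $\|J\|\le1$.

We use the Gaussian form of Steiner's formula \citep{hadwiger}. For a parallelepiped and any $\tau>0$, it reads
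\[
\int_{\mathbb R^d}e^{-\pi\dist(y,\Pi)^2/\tau^2}\,dy=\sum_{S\subseteq\{1,\dots,d\}}\vol_{|S|}(\Pi_S)\,\tau^{d-|S|},
\]
where $\Pi_S$ is spanned by the edges indexed by $S$. To verify it, group the points $y$ by the face whose relative interior contains their nearest point in $\Pi$. The normal cones of the faces that are translates of $\Pi_S$ tile the orthogonal complement of $\Pi_S$, over which the Gaussian integrates to $\tau^{d-|S|}$. The degenerate case follows by continuity.

Since $\vol_{|S|}(\Pi_S)\le2^{|S|}$, the integral is at most $(2+\tau)^d$. With $\tau=\sqrt\varepsilon$, the integrand is at least $e^{-4\pi\varepsilon d}$ on $\Phi(\Omega)$. Hence $\vol\Omega/D^d\le e^{4\pi\varepsilon d}(2+\sqrt\varepsilon)^d$, and \eqref{eq:volume} gives
\begin{equation}\label{eq:large}
D\ge\frac{e^{2-4\pi\varepsilon}}{2\,(2+\sqrt\varepsilon)}-o(1).
\end{equation}

\medskip\noindent\emph{Step 5: contradiction.}
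Combine \eqref{eq:small} and \eqref{eq:large}, pass to the limit along the sequence, and then let $\varepsilon\to0$. We obtain $e^2/4\le\frac13\sqrt{\pi^3e/3}$, that is, $27e^3\le16\pi^3$. But $27e^3>542$ and $16\pi^3<497$.
\end{proof}

\section{Counting with Delay Lines}\label{app:delay}

We prove Theorem~\ref{thm:delay}. The main step is a subnetwork that stores almost $p$ bits per dimension.

\begin{lemma}\label{lem:delay}
For all sufficiently large $p$ there are integers $\ell\ge p^2$ and $p'=p-O(\log p)$, and a $p$-bit SRNN module of at most $\ell+\ell/p$ dimensions, with the following property. The module is fed by $p'$ threshold units, and for every $t$, its $p'$ output threshold units show at time $t+\ell+1$ the bits that were fed at time $t$.
\end{lemma}

\begin{proof}
Let $\ell=p^{c_0+1}$, where the integer $c_0\ge1$ is fixed below, and put
\[
\rho=\frac1{8\sqrt\ell},\qquad\Delta=\frac{8\ell}q,\qquad p'=\lfloor\log(\rho/\Delta)\rfloor=\lfloor p-\tfrac32\log\ell-6\rfloor .
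\]
Read the input bits as an integer $m$ with $0\le m<2^{p'}$, so that $m\Delta\le\rho$.

\medskip\noindent\emph{The chain.}
The first dimension of a chain computes $u_1=Q(\tanh(m\Delta))$, and the following ones compute $u_{i+1}=Q(\tanh u_i)$, one step apart, up to $u_\ell$. Let $\tau_i$ be the $i$-th iterate of $\tanh$. Each rounding errs by at most $1/q$ and $\tanh$ is $1$-Lipschitz, so $|u_i-\tau_i(m\Delta)|\le\ell/q$. On $[-\rho,\rho]$ we have $\tau_i'\ge(1-\rho^2)^\ell\ge\frac12$.

For an integer $m'$ with $1\le m'<2^{p'}$, put $\theta_i(m')=\tau_i((m'-\frac12)\Delta)$. Since $\Delta/4=2\ell/q$, the difference $u_i-\theta_i(m')$ is at least $\ell/q$ if $m\ge m'$, and at most $-\ell/q$ otherwise. A single threshold unit therefore decides whether $m\ge m'$, given $u_i$ and the binary digits of an approximation to $\theta_i(m')$ within $1/q$.

\medskip\noindent\emph{Computing the thresholds.}
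For complex $|z|\le\frac12$ we have $|\tanh z|\le\tan|z|\le|z|(1+|z|^2)$. By induction, for $|z|\le2\rho$ and $i\le\ell$, the function $\tau_i$ is analytic and
\[
|\tau_i(z)|\le2\rho\,(1+16\rho^2)^i\le2\rho\,e^{1/4}\le4\rho\le\tfrac12 .
\]
By Cauchy's estimates, the Taylor coefficients of $\zeta\mapsto\tau_i(2\rho\zeta)$ have magnitude at most $1$. We need this function only for $0\le\zeta\le\frac12$, where the terms of degree above $p+2$ total at most $1/(4q)$.

So $O(p)$ arithmetic operations on $O(p)$-bit numbers, with hard-wired constants, compute $\theta_i(m')$ from $m'$ within $1/q$. This is a Boolean circuit whose size is bounded by a polynomial in $p$ that does not depend on $i$ or $\ell$. Build it from threshold units, and insert copying units so that every wire joins consecutive layers. It then accepts a new input at every step, and its size remains polynomial.

\medskip\noindent\emph{Decoding.}
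We recover $m$ by binary search, in $p'$ stages of a common depth $\lambda$ that is polynomial in $p$. Stage $j$ receives the $j-1$ leading bits of $m$, and forms $m'$ by appending a $1$ and then zeros. It approximates $\theta_i(m')$ for $i=\ell-(p'-j)\lambda$, and compares the result with $u_i$ in its last layer. It passes on the new bit together with the old ones. The threshold of the first stage is a constant.

Successive stages read the chain $\lambda$ positions apart and $\lambda$ steps apart, so they see the same input $m$. The last stage outputs all its bits at time $t+\ell+1$. There is an absolute constant $c_0$ such that both $p'\lambda$ and the total size of the stages are at most $p^{c_0}=\ell/p$. In particular, all the positions $i$ lie in the chain.
\end{proof}

\paragraph{The stack} Close the module of Lemma~\ref{lem:delay} into a loop, by feeding its outputs back to its inputs through $p'$ multiplexers. At least $\ell$ words of $p'$ bits then circulate without change. We regard $\ell$ of them as one digit in base $R=2^{\ell p'}$, and the controller tracks the time modulo the length of the loop.

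Take $\lceil\log_RN\rceil$ loops, and a one-hot pointer to the top loop, with one extra position for the empty stack. A constant number of threshold units per position lets the controller hold the pointer, move it either way, or reset it. Its two end positions give the tests for empty and full.

On a write command, the multiplexers of the selected loop take their bits from the controller. For reading, each loop has $p'$ units that conjoin its outputs with its pointer bit, and $p'$ sensors take the disjunctions over all loops. A digit is read or overwritten in one lap, and it is read only after it has been written. All stack operations thus take a time that depends only on $p$, and Appendix~\ref{app:counter} turns the stack into a real-time counter.

Each digit holds $\ell p'$ bits and uses $\ell+\ell/p+O(p)=\ell\,(1+O(1/p))$ dimensions. This is $p-O(\log p)$ bits per dimension. The number of remaining dimensions depends only on $p$ and the machine, which proves Theorem~\ref{thm:delay}. \qed

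\end{document}
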